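# Central limit theorems for hypomonotone set-valued mappings and subdifferentials of weakly convex random functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a functional Central Limit Theorem (CLT) for sample averages of random hypomonotone set-valued mappings on a convex compact subset of $\mathbb R^n$, in particular for subdifferentials of weakly convex random functions. The mappings are upper semicontinuous and convex valued, with square integrable bound and hypomonotonicity modulus. No smoothness of their expectation is assumed. Graphs are compared through their resolvents, in an $L^2$ norm.

Under these moment conditions it follows that, for almost every linear perturbation of a weakly convex stochastic program, the set of sample average stationary points converges to the true set with Gaussian fluctuations. For convex programs with nonsingular subgradient covariance, sample average solutions are $\sqrt N$-asymptotically normal if and only if the optimal value has a second order expansion with respect to linear perturbations.

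When the Lipschitz and weak convexity constants are nonrandom, we also find the sharp condition on the modulus of continuity of the expected gradient for a CLT in the supremum norm and, in the convex case, the sharp exponent $2/3$ of the remainder.

*Keywords:* Set-valued mappings; Central limit theorem; Resolvent; Bahadur representation; Stochastic programming; Sample average approximation

## 1. Introduction

The uniform Law of Large Numbers (LLN) of Shapiro and Xu [19] shows that stationary points of sample average approximations of a Clarke regular stochastic program approach those of the true program. To assess the error one needs a corresponding CLT. For a single random set such a theorem is classical [24]. For random set-valued mappings a graphical LLN is given in [11]. For subdifferentials of weakly convex functions, Davis and Drusvyatskiy [3] bounded the distance between the graphs by $N^{-1/2}$, up to logarithms. Uniform bounds are known under Vapnik–Chervonenkis or definability conditions [15,22]. These results do not give a limit distribution.

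The usual way to obtain one is a CLT in the supremum norm followed by the delta method. This is not available in general. Answering a question of [19], Tian and Royset [21] showed that, unless the subdifferentials are enlarged, even the uniform LLN can fail for convex functions of two variables. Most multivariate limit theorems for solutions require the random part of the objective to have a differentiable expectation at the solution [1,5,6,8,10,16,17]. The others known to us use special structure, such as an active manifold [4] or a sharp minimum [18].

In this paper we show that for hypomonotone mappings in $\mathbb R^n$ second moments suffice. Near every point of the true graph, the sample average graph agrees, up to $o_p(N^{-1/2})$, with a translate of the true graph by a sample mean (Theorem 1). This gives a functional CLT for the resolvents (Theorem 2). It also gives a CLT for the whole set of stationary points, for almost every linear perturbation of the problem (Theorem 5). For convex programs with nonsingular subgradient covariance it gives necessary and sufficient conditions for the existence and for the normality of a limit distribution (Theorem 6). For sample quantiles, conditions of this kind go back to Smirnov [20]. Theorems 3 and 4 treat the remainder and the supremum norm under boundedness assumptions.

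Replacing sampling by a random linear perturbation is a standard idea for smooth expectations [8,17]. Differentiating Minty's parametrization of a monotone graph is due to Rockafellar [13], and resolvents were used to compare sample and true graphs in [3]. The new step is the one-sided estimate (2.10), which together with Lemma 1 takes the place of stochastic equicontinuity.

Our notation is as follows. The closed Euclidean ball is $B_r(x)$, $t_+:=\max\{t,0\}$, and $\Rightarrow$ is convergence in distribution. The normal cone of a convex set $\mathcal X$ is $\mathcal N_{\mathcal X}(x)$; it is empty for $x\notin\mathcal X$. For sets $A,A'$ we put $\|A\|:=\sup_{a\in A}\|a\|$ and $\mathbb D(A,A'):=\sup_{a\in A}\operatorname{dist}(a,A')$. The Hausdorff distance is $\mathbb H$, and

$$\mathbb H_R(A,A'):=\max\bigl\{\mathbb D(A\cap B_R(0),A'),\ \mathbb D(A'\cap B_R(0),A)\bigr\}.$$

Convergence of graphs is understood in the Painlevé–Kuratowski sense. It makes the closed sets a compact metrizable space, and for nonempty sets it means that $\mathbb H_R\to0$ for every $R$ [14, Chapter 4]. The positive constants $c,C$ may change from line to line.

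## 2. CLT for set-valued mappings

Let $\mathcal X\subset\mathbb R^n$ be nonempty, convex and compact, and let $\xi,\xi_1,\xi_2,\dots$ be independent random elements of a space $\Xi$ with distribution $P$. Probability spaces are taken complete, so the solution mappings below, which have measurable graphs, are measurable. We consider $\mathcal A:\mathcal X\times\Xi\rightrightarrows\mathbb R^n$ satisfying two conditions.

**(A1)** $\mathcal A$ is jointly measurable, has nonempty convex compact values, and is upper semicontinuous in $x$.

**(A2)** There are functions $\kappa,\beta\geqslant0$ with $\mathbb E[\kappa^2+\beta^2]<\infty$ such that, for all $x,x',\xi$,

$$\|\mathcal A(x,\xi)\|\leqslant\kappa(\xi),\tag{2.1}$$

$$\langle a-a',x-x'\rangle\geqslant-\beta(\xi)\|x-x'\|^2,\qquad a\in\mathcal A(x,\xi),\ a'\in\mathcal A(x',\xi).\tag{2.2}$$

Property (2.2) is called *hypomonotonicity*; for $\beta\equiv0$ it is monotonicity. Let $\mathcal E(x)$ be the set of expectations of measurable selections of $\mathcal A(x,\cdot)$. The mapping $\mathcal E$ is convex and compact valued and upper semicontinuous [19, Theorem 2]. Put

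$$\mathcal T(x):=\mathcal E(x)+\mathcal N_{\mathcal X}(x),\qquad \mathcal T_N(x):=N^{-1}\sum_{i=1}^N\mathcal A(x,\xi_i)+\mathcal N_{\mathcal X}(x).$$

Fix $\lambda>0$ with $\lambda\mathbb E[\beta]<1/2$. For every $z\in\mathbb R^n$ the inclusion $z\in x+\lambda\mathcal T(x)$ has a solution. This follows from Kakutani's theorem applied to $(x,e)\mapsto\{\Pi(z-\lambda e)\}\times\mathcal E(x)$, where $\Pi$ is the projection onto $\mathcal X$. By (2.2) the solution is unique and 2-Lipschitz in $z$. We denote this *resolvent* by $J(z)$ and put $\Phi(z):=(z-J(z))/\lambda$. Then $z\mapsto(J(z),\Phi(z))$ is a bi-Lipschitz parametrization of the graph $\operatorname{gph}\mathcal T$.

We define $J_N,\Phi_N$ from $\mathcal T_N$ in the same way on the event $\lambda N^{-1}\sum_i\beta(\xi_i)\leqslant1/2$, whose probability tends to one. Off this event we set $J_N:=J$ and $\Phi_N:=\Phi$.

A *selection at* $(x,v)\in\operatorname{gph}\mathcal T$ is a measurable function $g(\xi)\in\mathcal A(x,\xi)$ with $v-\mathbb E[g]\in\mathcal N_{\mathcal X}(x)$. One exists by the definition of $\mathcal T$. We associate with it

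$$W_N:=N^{-1}\sum_{i=1}^Ng(\xi_i)-\mathbb E[g].$$

Since $v+W_N\in\mathcal T_N(x)$, the Lipschitz property of $J_N$ gives, for $z=x+\lambda v$,

$$\|J_N(z)-J(z)\|\leqslant2\lambda\|W_N\|,\qquad N\,\mathbb E\|W_N\|^2\leqslant\mathbb E[\kappa^2].\tag{2.3}$$

**Lemma 1.** *For each $N$ let $Z_1,\dots,Z_N$ be independent copies of a centered random vector $Z=Z^{(N)}$ in $\mathbb R^n$, and let the variables $\|Z^{(N)}\|^2$ be uniformly integrable. Let $d_N$ be uniformly bounded random vectors, which may depend on the $Z_i$ in any way. If $N^{-1}\sum_i\langle Z_i,d_N\rangle_+\to0$ in probability, then $N^{-1/2}\sum_i\langle Z_i,d_N\rangle\to0$ in probability.*

**Proof.** We may assume $\|d_N\|\leqslant1$. For nonrandom $d\in B_1(0)$ let $m_N(d):=\mathbb E\langle Z,d\rangle_+$. The difference $N^{-1}\sum_i\langle Z_i,d\rangle_+-m_N(d)$ is centered and has variance $O(1/N)$. It is Lipschitz in $d$ with a constant of bounded expectation. Using a finite net, we see that it tends to zero in probability uniformly on $B_1(0)$. Hence $m_N(d_N)\to0$ in probability.

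Since $Z$ is centered, $\mathbb E|\langle Z,d\rangle|=2m_N(d)$. So its covariance matrix $V_N$ satisfies, for every $M>0$,

$$\langle d,V_Nd\rangle\leqslant2M\,m_N(d)+\mathbb E\bigl[\|Z\|^2\mathbf 1\{\|Z\|>M\}\bigr].$$

By uniform integrability, $\|V_N^{1/2}d_N\|\to0$ in probability. Finally, $N^{-1/2}\sum_iZ_i=V_N^{1/2}Y_N$ for a random vector $Y_N$ with $\mathbb E\|Y_N\|^2=\operatorname{rank}V_N\leqslant n$. The assertion follows by the Cauchy–Schwarz inequality. □

The next theorem is the basis of the paper. It holds at every point of the graph and for every selection there.

**Theorem 1.** *Suppose that* (A1) *and* (A2) *hold, and let $g$ be a selection at $(\bar x,\bar v)\in\operatorname{gph}\mathcal T$. Let $t_N=N^{-1/2}$; if $\beta\equiv0$, then $t_N$ may be any positive sequence tending to zero. Define*

$$\mathcal D_N(u):=\sqrt N\bigl(\mathcal T(\bar x+t_Nu)-\bar v\bigr),\qquad \hat{\mathcal D}_N(u):=\sqrt N\bigl(\mathcal T_N(\bar x+t_Nu)-\bar v-W_N\bigr).\tag{2.4}$$

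*Then for every $R>0$,*

$$\mathbb H_R\bigl(\operatorname{gph}\hat{\mathcal D}_N,\operatorname{gph}\mathcal D_N\bigr)\to0\quad\text{in probability}.\tag{2.5}$$

*Moreover, with $\bar z:=\bar x+\lambda\bar v$,*

$$\sup_{\|z-\bar z\|\leqslant R/\sqrt N}\|J_N(z)-J(z-\lambda W_N)\|=o_p(N^{-1/2}).\tag{2.6}$$

**Proof.** Suppose first that $\beta\equiv0$. The mappings $Q_N:=(I+\mathcal D_N)^{-1}$ and $\hat Q_N:=(I+\hat{\mathcal D}_N)^{-1}$ are rescaled resolvents with parameter $t_N\sqrt N$. They are therefore everywhere defined and 1-Lipschitz. The graph of $\mathcal D_N$ is parametrized by $h\mapsto(Q_N(h),h-Q_N(h))$, and similarly for $\hat{\mathcal D}_N$. So (2.5) follows if $\hat Q_N-Q_N\to0$ in probability uniformly on bounded sets. By the Lipschitz property it suffices to prove this at a fixed point $h$.

Put

$$u:=Q_N(h),\quad \hat u:=\hat Q_N(h),\quad d:=\hat u-u,\quad y:=\bar x+t_Nu,\quad \hat y:=\bar x+t_N\hat u.$$

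Here $u$ and $y$ are nonrandom. Both graphs contain the origin, so $\langle u,h-u\rangle\geqslant0$ and $\langle\hat u,h-\hat u\rangle\geqslant0$. Hence $u$, $\hat u$, $h-u$ and $h-\hat u$ have norm at most $\|h\|$.

Let $\mathcal B(x,\xi):=\mathcal A(x,\xi)-g(\xi)$ and $\bar\nu:=\bar v-\mathbb E[g]\in\mathcal N_{\mathcal X}(\bar x)$. By (2.4), there are a measurable selection $b(\xi)\in\mathcal B(y,\xi)$, a nonrandom $\nu\in\mathcal N_{\mathcal X}(y)$, and sample dependent vectors $\hat b_i\in\mathcal B(\hat y,\xi_i)$ and $\hat\nu\in\mathcal N_{\mathcal X}(\hat y)$ such that

$$\mathbb E[b]+\nu-\bar\nu=\frac{h-u}{\sqrt N},\qquad \frac1N\sum_{i=1}^N\hat b_i+\hat\nu-\bar\nu=\frac{h-\hat u}{\sqrt N}.\tag{2.7}$$

Write $b_i:=b(\xi_i)$ and $Z_i:=b_i-\mathbb E[b]$. The $Z_i$ are independent, identically distributed and centered, and $\|Z_i\|\leqslant2\kappa(\xi_i)+2\mathbb E[\kappa]$. Monotonicity gives $\langle\hat b_i-b_i+\hat\nu-\nu,d\rangle\geqslant0$. Averaging over $i$ and using (2.7), we obtain

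$$\|d\|^2\leqslant-N^{-1/2}\sum_{i=1}^N\langle Z_i,d\rangle.\tag{2.8}$$

The vectors $Z_i$ need not be small, but we can bound their components along $d$ from above. Let $b_i^0$ be the point of $\mathcal B(\bar x,\xi_i)$ nearest to $b_i$, and let $\eta_i:=\|b_i-b_i^0\|$. Both $0$ and $b_i^0$ belong to $\mathcal B(\bar x,\xi_i)$. By monotonicity,

$$\langle b_i,u\rangle\geqslant0,\qquad\langle\hat b_i,\hat u\rangle\geqslant0,\qquad\langle\hat b_i-b_i^0,\hat u\rangle\geqslant0.$$

Consequently $\langle b_i,d\rangle\leqslant\langle b_i,\hat u\rangle\leqslant\langle b_i^0,\hat u\rangle+\eta_i\|h\|$, and

$$\langle b_i,d\rangle\leqslant\langle\hat b_i,\hat u\rangle+\eta_i\|h\|.\tag{2.9}$$

The definition of the normal cone gives $\langle\nu,d\rangle\leqslant0$, $\langle\bar\nu,u\rangle\leqslant0$, $\langle\bar\nu,\hat u\rangle\leqslant0$ and $\langle\hat\nu,\hat u\rangle\geqslant0$. Therefore $\langle\nu-\bar\nu,d\rangle\leqslant\langle\hat\nu-\bar\nu,\hat u\rangle$, and the right-hand side is nonnegative. Adding this to (2.9) and using the first equation in (2.7), we get

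$$\langle Z_i,d\rangle_+\leqslant\langle\hat b_i+\hat\nu-\bar\nu,\hat u\rangle+\eta_i\|h\|+N^{-1/2}\|h-u\|\,\|d\|.$$

By the second equation in (2.7),

$$\frac1N\sum_{i=1}^N\langle Z_i,d\rangle_+\leqslant\frac{3\|h\|^2}{\sqrt N}+\frac{\|h\|}{N}\sum_{i=1}^N\eta_i.\tag{2.10}$$

Since $y\to\bar x$, upper semicontinuity and dominated convergence give

$$\mathbb E[\eta_i]\leqslant\mathbb E\bigl[\mathbb D(\mathcal A(y,\xi),\mathcal A(\bar x,\xi))\bigr]\to0.$$

Thus the right-hand side of (2.10) tends to zero in probability. By Lemma 1 and (2.8), so does $d$. This proves (2.5) for $\beta\equiv0$.

In the general case let $t_N=N^{-1/2}$. Apply the above, with the same $g$, to the monotone mapping $\mathcal A(x,\xi)+\beta(\xi)(x-\bar x)$, which has a square integrable bound. The mappings (2.4) become $\mathcal D_N+\mathbb E[\beta]I$ and $\hat{\mathcal D}_N+N^{-1}\sum_i\beta(\xi_i)I$. Since $N^{-1}\sum_i\beta(\xi_i)\to\mathbb E[\beta]$, (2.5) follows.

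To prove (2.6), take $t_N=N^{-1/2}$ and $h:=\sqrt N(z-\lambda W_N-\bar z)$. This vector is bounded in probability, uniformly in the points $z$ considered. Write $h=u+\lambda w$ with $(u,w)\in\operatorname{gph}\mathcal D_N$. Then $J(z-\lambda W_N)=\bar x+u/\sqrt N$ and $\|(u,w)\|\leqslant C\|h\|$. By (2.5) there is $(\hat u,\hat w)\in\operatorname{gph}\hat{\mathcal D}_N$ at distance $o_p(1)$ from $(u,w)$, uniformly in $z$. With probability tending to one,

$$J_N\bigl(z+(\hat u+\lambda\hat w-h)/\sqrt N\bigr)=\bar x+\hat u/\sqrt N.$$

As $J_N$ is 2-Lipschitz, (2.6) follows. □

**Remark 1.** Independence was used only through the inequality $\operatorname{Var}[N^{-1}\sum_i\phi(\xi_i)]\leqslant C\operatorname{Var}[\phi(\xi)]/N$ for square integrable $\phi$. Theorem 1 therefore holds for any sampling scheme with marginals $P$ that satisfies it. A bootstrap resample of $\xi_1,\dots,\xi_N$, viewed unconditionally, satisfies it with $C=2$.

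By Rademacher's theorem the Jacobian $\nabla J(z)$ exists for almost every $z$. Let $a(x,\xi)$ be the element of least norm in $\mathcal A(x,\xi)$, and define

$$\psi(z,\xi):=-\lambda\nabla J(z)\bigl(a(J(z),\xi)-\mathbb E[a(J(z),\xi)]\bigr).$$

**Theorem 2.** *Suppose that* (A1) *and* (A2) *hold, and let $\mu$ be a finite absolutely continuous measure on $\mathbb R^n$. Then*

$$\mathbb E\int\Bigl\|\sqrt N\bigl(J_N(z)-J(z)\bigr)-N^{-1/2}\sum_{i=1}^N\psi(z,\xi_i)\Bigr\|^2d\mu(z)\to0.\tag{2.11}$$

*Consequently $\sqrt N(J_N-J)$ converges in distribution in $L^2(\mu;\mathbb R^n)$ to the centered Gaussian element with covariance kernel $\mathbb E[\psi(z,\xi)\psi(z',\xi)^{\mathsf T}]$.*

**Proof.** Let $J$ be differentiable at $z$, let $x:=J(z)$, and let $g$ be a selection at $(x,\Phi(z))$. The resolvent is constant on the convex set $x+\lambda\mathcal T(x)$, which contains $z$. Hence the linear map $\nabla J(z)$ is constant on $\mathcal T(x)$, and so on $\mathcal E(x)$.

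For a measurable set $S\subset\Xi$, the function equal to $g$ on $S$ and to $a(x,\cdot)$ elsewhere is a selection of $\mathcal A(x,\cdot)$. It follows that $\mathbb E[\mathbf 1_S\nabla J(z)(g-a(x,\cdot))]=0$ for every $S$. Thus $\nabla J(z)g(\xi)=\nabla J(z)a(x,\xi)$ w.p. 1, and

$$N^{-1}\sum_{i=1}^N\psi(z,\xi_i)=-\lambda\nabla J(z)W_N.$$

By (2.6), the integrand of (2.11) at $z$ tends to zero in probability. By (2.3) it is at most $16\lambda^2N\|W_N\|^2$. These bounds are uniformly integrable, since they converge in distribution and have the same mean as their limit. So the expectation of the integrand tends to zero. It is also bounded by $16\lambda^2\mathbb E[\kappa^2]$, and (2.11) follows by dominated convergence.

Finally, $\|\psi(z,\xi)\|\leqslant2\lambda(\kappa(\xi)+\mathbb E[\kappa])$. Hence $\psi(\cdot,\xi)$ is a centered square integrable random element of a separable Hilbert space, and the CLT in that space applies. □

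**Remark 2.** The $L^2$ norm cannot be replaced by the supremum norm. Take $\mathcal A(x,\xi)=\partial|x|+\xi$ on $[-1,1]$, with $\xi$ standard normal. The processes $\sqrt N(J_N-J)$ are continuous, while their limit is a Gaussian multiple of the discontinuous function $J'$.

## 3. CLT for subdifferentials of random functions

Let $U$ be a bounded open convex neighborhood of $\mathcal X$, and let $F:U\times\Xi\to\mathbb R$ be integrable in $\xi$. Put

$$f(x):=\mathbb E[F(x,\xi)],\qquad\hat f_N(x):=N^{-1}\sum_{i=1}^NF(x,\xi_i).$$

We assume that $F$ is Lipschitz and *weakly convex*:

**(F)** For every $\xi$, the function $F(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz and $F(\cdot,\xi)+\frac12\beta(\xi)\|\cdot\|^2$ is convex on $U$, where $\kappa,\beta\geqslant0$ and $\mathbb E[\kappa^2+\beta^2]<\infty$.

Let $\mathcal A(x,\xi):=\partial F(x,\xi)$ be the Clarke subdifferential in $x$. It is jointly measurable, because its support function is a limit of difference quotients, and it satisfies (A1) and (A2). Weakly convex functions are Clarke regular, so $\partial f=\mathcal E$ and $\partial\hat f_N=N^{-1}\sum_i\partial F(\cdot,\xi_i)$ [2, Theorem 2.7.2]. Theorems 1 and 2 therefore apply, with

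$$J(z)=\operatorname*{arg\,min}_{x\in\mathcal X}\Bigl\{f(x)+\frac1{2\lambda}\|x-z\|^2\Bigr\}$$

and $J_N$ the corresponding proximal mapping of $\hat f_N$. In particular they apply to the convex example of [21], for which the uniform LLN fails.

Relation (2.6) is a representation of Bahadur type. For quantiles of a smooth distribution the remainder has order $N^{-3/4}$, up to logarithms [7]. For general convex functions the exponent is different.

**Theorem 3.** *Suppose that* (F) *holds with $\beta\equiv0$ and constant $\kappa$. There is a constant $C$, depending only on $n$, such that for all $\lambda>0$, $z\in\mathbb R^n$, $N\geqslant2$ and every selection at $(J(z),\Phi(z))$, the inequality*

$$\|J_N(z)-J(z-\lambda W_N)\|\leqslant C\lambda\kappa\Bigl(\frac{\log N}{N}\Bigr)^{2/3}\tag{3.1}$$

*holds with probability at least $1-1/N$.*

*The exponent is sharp. For $n=2$, $\lambda=1$ and $z=0$ there is such a function $F$ for which, along a sequence of sample sizes, the left-hand side exceeds $N^{-2/3}$ with probability bounded away from zero.*

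**Proof.** By scaling we may assume $\kappa=1$. We follow the proof of Theorem 1 with $\bar z=z$ and $t_N=\lambda/\sqrt N$, and write $d=d(h)$. The left-hand side of (3.1) equals $t_N\|d(-\sqrt NW_N)\|$.

The convex function $D_i(x):=F(x,\xi_i)-F(\bar x,\xi_i)-\langle g(\xi_i),x-\bar x\rangle$ is nonnegative and vanishes at $\bar x$. Hence

$$t_N\langle b_i,d\rangle\leqslant D_i(\hat y)-D_i(y)\leqslant D_i(\hat y)\leqslant t_N\langle\hat b_i,\hat u\rangle.$$

So (2.9) and (2.10) hold without the terms $\eta_i$.

Let $\ell:=\log N$. By Hoeffding's inequality, $\sqrt N\|W_N\|\leqslant R:=C\sqrt\ell$ with probability at least $1-1/(2N)$. Take $(1/N)$-nets of $B_R(0)$ and of the unit sphere; their sizes are polynomial in $N$. For $h$ and $e$ in these nets put

$$X_i:=\langle Z_i,e\rangle,\qquad m:=\mathbb E[(X_i)_+],\qquad\hat m:=N^{-1}\sum_i(X_i)_+.$$

Then $|X_i|\leqslant4$ and $\mathbb E[X_i^2]\leqslant8m$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2N)$ both $|N^{-1}\sum_iX_i|$ and $|\hat m-m|$ are at most $C(\sqrt{m\ell/N}+\ell/N)$ for all these pairs. Then $m\leqslant2\hat m+C\ell/N$, and hence

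$$N^{-1/2}\Bigl|\sum_iX_i\Bigr|\leqslant C\bigl(\sqrt{\hat m\ell}+\ell/\sqrt N\bigr).\tag{3.2}$$

Moving $e$ by $1/N$ changes each $X_i$ by at most $4/N$, so (3.2) extends to all unit vectors.

If $d\neq0$, take $e=d/\|d\|$. By (2.10), $\hat m\leqslant C\ell/(\|d\|\sqrt N)$. By (2.8) and (3.2),

$$\|d\|\leqslant C\ell\|d\|^{-1/2}N^{-1/4}+C\ell N^{-1/2}.$$

Thus $\|d(h)\|\leqslant C\ell^{2/3}N^{-1/6}$ on the net. As $d(\cdot)$ is 2-Lipschitz, this holds on $B_R(0)$, which proves (3.1).

For sharpness let $N_k:=2^{6^k}$ and $\theta_k:=N_k^{-1/6}$, $k\geqslant1$. Let $\theta=\theta_k$ with probability $\theta_k^2$, and $\theta=1$ with the remaining probability. Let $\varepsilon,\sigma$ be symmetric signs, with $\varepsilon,\sigma,\theta$ independent. Take $\mathcal X=[-1,1]^2$, $\xi=(\varepsilon,\sigma,\theta)$ and

$$F(x,\xi):=\varepsilon x_1+(\theta x_1+\sigma x_2-\theta^4)_+.$$

Then $J(0)=0$ and $g=(\varepsilon,0)$. Since $f$ is even in $x_2$, the second coordinate of $J(-W_N)$ is zero.

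Let $N=N_k$, and let $I$ be the set of observations with $\theta=\theta_k$. With probability tending to one, no observation has a smaller $\theta$. Put

$$u_1:=-N^{-1/2}\sum_{i=1}^N\varepsilon_i-N^{-2/3}|I|,\qquad u_2:=-N^{-1/3}\sum_{i\in I}\sigma_i.$$

Since $N^{-2/3}|I|\to1$ in probability, $(u_1+1,u_2)$ is asymptotically standard normal. So the event $\{4<u_1<5,\ 1<u_2<2\}$ has positive limiting probability.

On this event consider $x:=(N^{-1/2}u_1,N^{-2/3}u_2)$. For $i\in I$ the argument of the positive part is $N^{-2/3}(u_1+\sigma_iu_2-1)>0$. For observations with $\theta>\theta_k$ it is negative when $k$ is large, because $\theta^4\geqslant N^{-1/9}$. Hence, if no smaller $\theta$ is observed, $x+\nabla\hat f_N(x)=0$. Thus $J_N(0)=x$, whose second coordinate exceeds $N^{-2/3}$. □

If $f$ is continuously differentiable, then $\partial\hat f_N\to\nabla f$ uniformly [16], [19, Theorem 6]. We now determine which moduli of continuity of $\nabla f$ guarantee the corresponding CLT. Let $\omega$ be a continuous increasing concave function with $\omega(0)=0$, and consider the condition

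$$\int_0^{1/2}\sqrt{\frac{\omega(r)}{\log(1/r)}}\;\frac{dr}{r}<\infty.\tag{3.3}$$

If $\omega(r)=(\log(1/r))^{-\alpha}$ near zero, it holds exactly for $\alpha>1$.

**Theorem 4.** (a) *Suppose that* (F) *holds with constant $\kappa,\beta$, that $f$ is differentiable and $\nabla f$ has modulus of continuity $\omega$ on $U$, and that* (3.3) *holds. Then for any choice of $s_N(x)\in\partial\hat f_N(x)$, the processes $\sqrt N(s_N-\nabla f)$ converge weakly, in the supremum norm on $\mathcal X$, to a continuous centered Gaussian field.*

(b) *If* (3.3) *fails, there is a convex, continuously differentiable, uniformly Lipschitz random function $F$ on a neighborhood of $\mathcal X=[0,1]^2$ such that $\nabla f$ has modulus $\omega$ and $\sqrt N\sup_{\mathcal X}\|\nabla\hat f_N-\nabla f\|\to\infty$ in probability.*

**Proof.** Let $r_k:=2^{-2^k}$. Splitting the integral at these points shows that (3.3) is equivalent to

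$$\sum_k2^{k/2}\sqrt{\omega(r_k)}<\infty.\tag{3.4}$$

(a) Let $H:=F(\cdot,\xi)+\frac12\beta\|\cdot\|^2$, $x\in\mathcal X$, $p\in\partial H(x)$ and $D(y):=H(x+y)-H(x)-\langle p,y\rangle\geqslant0$. For small $r$, the ball $B_{2r}(0)$ lies in the convex hull of the points $\pm\rho e_j$, where $\rho:=2\sqrt n\,r$ and $e_j$ are the coordinate vectors. So every subgradient $q$ of $D$ at a point of $B_r(0)$ satisfies

$$r\|q\|\leqslant\max_{B_{2r}(0)}D\leqslant\sum_{j=1}^n\bigl[H(x+\rho e_j)+H(x-\rho e_j)-2H(x)\bigr].$$

The sum has expectation at most $n(\rho\,\omega(2\rho)+\beta\rho^2)\leqslant Cr\omega(r)$. Hence the diameter $\Delta$ of $\bigcup_{x'\in B_r(x)}\partial F(x',\xi)$ satisfies $\mathbb E[\Delta^2]\leqslant2\kappa\mathbb E[\Delta]\leqslant C\omega(r)$.

Consider the class of functions of $\xi$ given by the largest and the smallest $j$th coordinates of $\partial F(x,\xi)$, for $x\in\mathcal X$ and $j\leqslant n$. It is covered by $Cr^{-n}$ brackets of $L^2(P)$ size $C\sqrt{\omega(r)}$. By (3.4), its bracketing numbers satisfy $\int_0^1\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon<\infty$. By Ossiander's theorem [12], [23, Theorem 19.5], its empirical process therefore converges weakly and is asymptotically equicontinuous in the $L^2(P)$ metric.

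For each $x$ and $j$ the two extreme coordinates agree w.p. 1. By equicontinuity their sample averages differ by $o_p(N^{-1/2})$, uniformly in $x$. The $j$th coordinate of $s_N(x)$ lies between these averages, which proves the convergence. The limit is continuous because the functions of the class depend continuously on $x$ in $L^2(P)$.

(b) We use a smoothed multiscale version of the randomly oscillating kink of [21]. For $k\geqslant3$ let $q_k:=(\omega(r_k)-\omega(r_{k+1}))/\omega(1)$. Put $p_k:=q_k$ if $q_k\geqslant4^{-k}$, and $p_k:=0$ otherwise. Then $\sum p_k\leqslant1$. Since $\sqrt{\omega(r_k)}\leqslant C\sum_{j\geqslant k}\sqrt{q_j}$, the failure of (3.4) gives $\sum2^{k/2}\sqrt{q_k}=\infty$. Hence $\sum2^{k/2}\sqrt{p_k}=\infty$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$ and equal to 1 on $[1/4,3/4]$, and let $M:=\max|\chi''|$. Let $\sigma_j$, $j\in\mathbb Z$, be independent symmetric signs. With probability $p_k$, independently of the signs, put

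$$F(x,\xi):=\max_{|\alpha|\leqslant1}\Bigl\{\alpha\Bigl(x_2+r_k\sum_j\sigma_j\chi(x_1/r_{k-1}-j)\Bigr)-\tfrac12r_k\alpha^2\Bigr\}+\tfrac12Mx_1^2.$$

With the remaining probability put $F:=0$. Since $r_k=r_{k-1}^2$, this is a maximum of convex functions. Its gradient on $U$ is bounded by $C$ and is $(C/r_k)$-Lipschitz. So $\nabla f$ has modulus $C\sum_kp_k\min\{1,r/r_k\}$.

The terms with $r_k\leqslant r$ sum to at most $C\omega(r)$. If there are other nonzero terms, let $m$ be the largest of their indices. Then $\sum_{k<m}p_k/r_k\leqslant1/r_{m-1}\leqslant C4^{-m}/r_m\leqslant Cp_m/r_m$. Also $p_mr/r_m\leqslant C\omega(r)$ by concavity. Thus $\nabla f$ has modulus $C\omega$, and multiplying $F$ by a constant removes $C$.

The finite-dimensional distributions of the second coordinate of $\sqrt N(\nabla\hat f_N-\nabla f)(t,0)$ converge to those of

$$\Gamma(t):=\sum_k\sqrt{p_k}\sum_j\gamma_{kj}\,\chi(t/r_{k-1}-j),$$

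where the $\gamma_{kj}$ are independent standard normal variables. Let $I_2:=[0,1]$. Among the intervals $[jr_{k-1},(j+1)r_{k-1}]\subset I_{k-1}$ choose the one with the largest $\gamma_{kj}$, and let $I_k$ be its middle half. There are at least $1/(2r_{k-2})$ candidates, so the chosen variable has mean at least $c2^{k/2}$.

The midpoint of $I_m$ takes values in a finite set $T_m$ and is independent of the levels $k>m$. Hence

$$\mathbb E\Bigl[\max_{T_m}\Gamma\Bigr]\geqslant c\sum_{k\leqslant m}2^{k/2}\sqrt{p_k}\to\infty.$$

Since $\operatorname{Var}\Gamma(t)\leqslant1$, Gaussian concentration gives $\max_{T_m}\Gamma\to\infty$ in probability. Letting first $N$ and then $m$ tend to infinity proves (b). □

## 4. Applications to stochastic optimization

For $F$ satisfying (F) and $v\in\mathbb R^n$, consider the program and its sample average approximation

$$\operatorname*{Min}_{x\in\mathcal X}\ f(x)-\langle v,x\rangle,\qquad\qquad\operatorname*{Min}_{x\in\mathcal X}\ \hat f_N(x)-\langle v,x\rangle.\tag{4.1}$$

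Their sets of stationary points are $\Sigma(v):=\mathcal T^{-1}(v)$ and $\hat\Sigma_N(v):=\mathcal T_N^{-1}(v)$. By [19, Theorem 7], $\mathbb D(\hat\Sigma_N(v),\Sigma(v))\to0$ w.p. 1. For almost every $v$ we obtain convergence in both directions, together with the limit distribution. We state the result for general $\mathcal A$, so that it also covers stochastic variational inequalities.

**Theorem 5.** *Suppose that* (A1) *and* (A2) *hold. For Lebesgue almost every $v$, the set $\Sigma(v)=\{x_1,\dots,x_m\}$ is nonempty and finite, and there are nonrandom matrices $G_1,\dots,G_m$ such that*

$$\mathbb H\bigl(\hat\Sigma_N(v),\ \{x_j-G_jW_{N,j}:\ j=1,\dots,m\}\bigr)=o_p(N^{-1/2}).\tag{4.2}$$

*Here $W_{N,j}$ is the centered sample mean of any selection at $(x_j,v)$, so the vectors $\sqrt N\,G_jW_{N,j}$ are jointly asymptotically normal.*

**Proof.** We have $\Sigma(v)=\Phi^{-1}(v)-\lambda v$ and, with probability tending to one, $\hat\Sigma_N(v)=\Phi_N^{-1}(v)-\lambda v$. The set $\Phi^{-1}(v)\subset\mathcal X+\lambda v$ is compact. It is nonempty by Brouwer's theorem applied to $z\mapsto J(z)+\lambda v$.

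Consider the points where the Lipschitz map $\Phi$ is not differentiable or has a singular Jacobian. By Rademacher's theorem and the area formula, their image is a null set. Fix $v$ outside this image. Then the points of $\Phi^{-1}(v)$ are isolated, so there are finitely many, $z_j=x_j+\lambda v$. Moreover, for some $c>0$,

$$\|\Phi(z)-v\|\geqslant c\min_j\|z-z_j\|,\qquad z\in\mathcal X+\lambda v.$$

Put $M_j:=\nabla\Phi(z_j)$ and $G_j:=M_j^{-1}-\lambda I$.

We first localize the solutions. Suppose that $\Phi_N(z)=v$ and that the nearest $z_j$ satisfies $\delta\leqslant\|z-z_j\|\leqslant2\delta$. Then $\|\Phi_N(z)-\Phi(z)\|\geqslant c\delta$. The map $\Phi_N-\Phi$ is $(4/\lambda)$-Lipschitz, so its norm is at least $c\delta/2$ at some point of a fixed $(c\lambda\delta/8)$-net of $B_{2\delta}(z_j)$. The size of this net does not depend on $\delta$. By (2.3) and Chebyshev's inequality, this event has probability at most $C/(N\delta^2)$.

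Now sum over $j$ and over $\delta=2^kR/\sqrt N$, $k\geqslant0$. With probability at least $1-C/R^2$, every point of $\Phi_N^{-1}(v)$ lies within $R/\sqrt N$ of some $z_j$.

At this distance from $z_j$, (2.6) reads $\Phi_N(z)=\Phi(z-\lambda W_{N,j})+W_{N,j}+o_p(N^{-1/2})$. Therefore, uniformly for $h$ in bounded sets,

$$\Psi_N(h):=\sqrt N\,M_j^{-1}\bigl(\Phi_N(z_j+h/\sqrt N)-v\bigr)=h+\sqrt N\,G_jW_{N,j}+o_p(1).$$

So all zeros of $\Psi_N$ in $B_R(0)$ lie within $o_p(1)$ of the point $-\sqrt N\,G_jW_{N,j}$, which is bounded in probability. Conversely, for any $\epsilon>0$, with probability tending to one the continuous map $h\mapsto h-\Psi_N(h)$ takes the $\epsilon$-ball around that point into itself. By Brouwer's theorem this ball contains a zero. Letting $R\to\infty$ gives (4.2). □

**Remark 3.** Theorem 5 does not follow from the almost everywhere twice differentiability of $f$. Already for $f(x)=|x_1|+\|x\|^2$ the solution lies on the kink for an open set of $v$.

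The exceptional null set cannot be omitted. Take $F(x,\xi)=\xi x-x^2/2$ on $[0,1]$, with $\xi$ standard normal. Then $\Sigma(0)=\{0,1\}$, but $\hat\Sigma_N(0)=\{1\}$ with probability $1/2$.

For convex programs we can decide the matter for an individual problem. Let $\beta\equiv0$ and $v=0$ in (4.1). Let $\bar x$ be an optimal solution of the true problem, and let $\hat x_N$ be any measurable choice of an optimal solution of the sample average problem. Let $g$ be a selection at $(\bar x,0)$ with covariance matrix $V$, and let $\zeta$ be a centered normal vector with covariance $V$. Define

$$\vartheta(w):=\max_{x\in\mathcal X}\bigl\{\langle w,x-\bar x\rangle-f(x)+f(\bar x)\bigr\}.$$

This function is finite, convex and nonnegative, and $\vartheta(0)=0$. Up to sign and an affine term, it is the optimal value of the true problem (4.1) with $v=w$.

**Theorem 6.** *Suppose that* (F) *holds with $\beta\equiv0$.*

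(a) *If for a symmetric matrix $G$*

$$\vartheta(w)=\tfrac12\langle w,Gw\rangle+o(\|w\|^2)\quad\text{as }w\to0,\tag{4.3}$$

*then $\hat x_N=\bar x-GW_N+o_p(N^{-1/2})$, and so $\sqrt N(\hat x_N-\bar x)\Rightarrow G\zeta$.*

(b) *Conversely, if $V$ is nonsingular and $\sqrt N(\hat x_N-\bar x)$ has a normal limit distribution, possibly degenerate, then* (4.3) *holds for some $G$.*

(c) *Let $V$ be nonsingular and let $t_N\to0$ be positive. Then $(\hat x_N-\bar x)/t_N$ converges in distribution if and only if the functions*

$$\varphi_N(w):=\frac{\sqrt N}{t_N}\,\vartheta\Bigl(\frac w{\sqrt N}\Bigr)$$

*converge pointwise to a finite function $\varphi$. The limit is then distributed as $\nabla\varphi(\zeta)$.*

The proof uses McCann's theorem [9]: if the gradients of two convex functions map an absolutely continuous probability measure on $\mathbb R^n$ to the same measure, then they agree almost everywhere with respect to the former measure.

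**Proof.** Put $U_N:=(\hat x_N-\bar x)/t_N$ and $\zeta_N:=-\sqrt NW_N$, so that $\zeta_N\Rightarrow\zeta$. In the notation (2.4), conjugate duality and the optimality conditions give

$$\partial\varphi_N=\mathcal D_N^{-1},\qquad U_N\in\hat{\mathcal D}_N^{-1}(\zeta_N).$$

Suppose that $\varphi_N\to\varphi$ pointwise, with $\varphi$ finite. By convexity the convergence is locally uniform, and by Attouch's theorem $\operatorname{gph}\partial\varphi_N\to\operatorname{gph}\partial\varphi$ [14, Theorems 7.17 and 12.35]. By Theorem 1, $\operatorname{gph}\hat{\mathcal D}_N^{-1}\to\operatorname{gph}\partial\varphi$ in probability. By Skorokhod's representation theorem we may assume that this convergence and $\zeta_N\to\zeta$ hold w.p. 1.

Consider an outcome for which $\varphi$ is differentiable at $\zeta$, and any $u_N\in\hat{\mathcal D}_N^{-1}(\zeta_N)$. Let $s>0$, $e\in\{\pm e_1,\dots,\pm e_n\}$ and $p\in\partial\varphi(\zeta+se)$. There are points $(w_N,p_N)\in\operatorname{gph}\hat{\mathcal D}_N^{-1}$ converging to $(\zeta+se,p)$. Monotonicity gives $\langle u_N-p_N,w_N-\zeta_N\rangle\leqslant0$, and hence

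$$\langle u_N,e\rangle\leqslant\langle p,e\rangle+o(1)(1+\|u_N\|).$$

Taking all $2n$ directions shows that $u_N$ is bounded. Letting $N\to\infty$ and then $s\downarrow0$ shows that $u_N\to\nabla\varphi(\zeta)$.

If $V$ is nonsingular, then $\varphi$ is differentiable at $\zeta$ w.p. 1. This proves sufficiency in (c). Under (4.3), with $t_N=N^{-1/2}$, the limit $\varphi(w)=\frac12\langle w,Gw\rangle$ is differentiable everywhere. Then $\mathbb D(\hat{\mathcal D}_N^{-1}(\zeta_N),\{G\zeta_N\})\to0$ in probability for any $V$, which proves (a).

Now let $V$ be nonsingular and suppose that $U_N\Rightarrow Y$. From any subsequence we can extract another along which $\operatorname{gph}\partial\varphi_N$ converges to a closed set $K$ and the pairs $(\zeta_N,U_N)$ converge in distribution. By Theorem 1 and tightness, the distance from $(\zeta_N,U_N)$ to $\operatorname{gph}\partial\varphi_N$ tends to zero in probability. So the limiting pair lies in $K$ w.p. 1.

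Since $\zeta$ has full support, the projection of $K$ onto the first factor is dense. Thus for a dense set of points $w$ there are $w_N\to w$ and bounded $u_N\in\partial\varphi_N(w_N)$. For these,

$$0\leqslant\varphi_N(w_N)\leqslant\langle u_N,w_N\rangle=O(1).$$

Every ball lies in the interior of a simplex with vertices in this dense set. By convexity the $\varphi_N$ are locally uniformly bounded along the subsequence. A further subsequence therefore converges to a finite convex function $\varphi$ with $\varphi(0)=0$.

By the first part of the proof, $\nabla\varphi(\zeta)$ is distributed as $Y$. By McCann's theorem this determines $\nabla\varphi$ Lebesgue almost everywhere, and hence determines $\varphi$. So the whole sequence $\varphi_N$ converges, and (c) is proved.

Finally, let $t_N=N^{-1/2}$ and let $Y$ be normal with mean $y_0$ and covariance $S$. The positive semidefinite matrix

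$$G:=V^{-1/2}\bigl(V^{1/2}SV^{1/2}\bigr)^{1/2}V^{-1/2}$$

satisfies $GVG=S$. So $y_0+G\zeta$ is distributed as $Y$, and McCann's theorem gives $\varphi(w)=\langle y_0,w\rangle+\frac12\langle w,Gw\rangle$. Since $\varphi\geqslant0$, we have $y_0=0$. The convergence $\varphi_N\to\varphi$ is uniform on $B_1(0)$. Evaluating at $\sqrt Nw$ with $N=\lfloor\|w\|^{-2}\rfloor$ gives (4.3). □

If $\bar x$ is an interior point at which $f$ has a positive definite Hessian, then $G=[\nabla^2f(\bar x)]^{-1}$, and (a) gives the classical formula of [6,10]. At a sharp minimum $G=0$. In general (4.3) requires neither differentiability of $f$ nor any smoothness of the boundary of $\mathcal X$. Some condition on $V$ is needed in (b), as a nonrandom $F$ shows.

**Remark 4.** Under (4.3) the bootstrap is consistent, so confidence regions can be formed without estimating $G$. Indeed, by Remark 1 the expansion in (a) also holds for the solution $\hat x_N^*$ computed from a bootstrap resample, with the corresponding mean $W_N^*$. Hence

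$$\hat x_N^*-\hat x_N=-G(W_N^*-W_N)+o_p(N^{-1/2}),$$

and the claim follows from consistency of the bootstrap for a sample mean [23, Theorem 23.4].
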